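# Fourier vectors and circulant-preconditioned Toeplitz normal equations: a short proof of equal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brianzi, Di Benedetto and Estatico showed that the eigenvectors of the preconditioned matrices $D_nA_{m,n}^*A_{m,n}$ of image deblurring are distributed like the Fourier vectors. Here $A_{m,n}$ is a two-level Toeplitz matrix with a continuous generating function, the $D_n$ are uniformly bounded two-level circulants, and both image dimensions tend to infinity. We derive this theorem from one geometric sum and one algebraic identity, using no matrix approximation result. When $m\ge n$ at each level, the argument shows that all the Fourier vectors are approximate eigenvectors, uniformly in the frequency. For arbitrary $m$, it yields the exact condition on the sizes under which the theorem holds.

**Keywords:** two-level Toeplitz and circulant matrices, eigenvector distribution, preconditioning, Landweber.

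**AMS SC:** 15B05, 15A18, 65F08, 65F22.

## 1 Introduction

A space-invariant blur with Dirichlet boundary conditions leads to the discrete model

$$g=A_{m,n}f+\omega ,$$

where $f$ is an unknown image of size $n=(n_1,n_2)$, $g$ is the recorded image of size $m=(m_1,m_2)$, $\omega$ is noise, and $A_{m,n}$ is a two-level Toeplitz matrix. When $f$ is recovered by Landweber iterations with a circulant preconditioner $D_n$, convergence is governed by the matrix

$$M_n=D_nA_{m,n}^*A_{m,n}. \tag{1}$$

Regularizing preconditioners, which go back to Hanke, Nagy and Plemmons [4], are meant to accelerate only the frequencies that carry the signal. One therefore wants to relate the eigenvectors of $M_n$ to the Fourier basis.

Brianzi, Di Benedetto and Estatico [2, Theorem 4.1] give such a relation for continuous generating functions: all but a vanishing proportion of the Fourier vectors are approximate eigenvectors of $M_n$. The analogous property of a single one-level Toeplitz matrix was known before; see Zamarashkin and Tyrtyshnikov [9] and the account in [2, §4].

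The proof in [2] has three stages. The property is first obtained for two-level Toeplitz matrices from their circulant approximation in the Frobenius norm [8]. A second quoted result splits $A_{m,n}^*A_{m,n}$ into a Toeplitz matrix, a sparse correction and a term of small norm. The correction is then estimated entry by entry. One could shorten this with the calculus of asymptotically equivalent matrices [3], but that route still rests on the circulant approximation theorem, and it controls the Fourier vectors only on average.

In this paper we apply $A_{m,n}$ and then $A_{m,n}^*$ directly to one Fourier vector. This has three advantages:

- *brevity* (there is no auxiliary Toeplitz or circulant matrix, no low-rank correction, and no exceptional set to count);
- *elementary tools* (the analysis needs only the orthonormality of monomials on the torus and uniform continuity);
- *uniformity* (one bound covers every frequency, with an explicit rate when the generating function is Lipschitz).

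The ingredients are classical. Truncated exponentials are standard approximate eigenvectors of Toeplitz matrices (see, e.g., [6, 1]). Our Lemma 3.1 is a form of Fejér's theorem, and we prove it by the device used in Korovkin's theorem [5], which Serra [7] brought into Toeplitz preconditioning. Our contribution is the observation that this scalar estimate, inserted in identity (7) below, gives the whole theorem.

The notation is fixed in §2, and §3 contains the complete proof for $m\ge n$. In §4 we treat all other sizes and show that the rate is sharp. Closing comments are in §5.

## 2 Toeplitz matrices and circulant preconditioning

For $n\in\mathbb N^2$ put

$$\Omega_n=\{0,\dots,n_1-1\}\times\{0,\dots,n_2-1\},\qquad N=n_1n_2 .$$

As usual for multilevel matrices, $n\to\infty$ means $\min(n_1,n_2)\to\infty$, and $m\ge n$ means $m_1\ge n_1$ and $m_2\ge n_2$. The size $m$ depends on $n$.

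Let $\mathbb T^2=\{z\in\mathbb C^2:|z_1|=|z_2|=1\}$, with normalized Lebesgue measure and the Euclidean distance $|z-w|$ of $\mathbb C^2$. The monomials $z^j=z_1^{j_1}z_2^{j_2}$ are orthonormal in $L^2(\mathbb T^2)$. We may thus identify a vector $(v_j)_{j\in\Omega_n}$ with the polynomial $\sum_j v_jz^j$, and write $\|\cdot\|$ for the $L^2$ norm, the Euclidean norm and the induced matrix norm. Let $P_n$ be the orthogonal projection of $L^2(\mathbb T^2)$ onto the span of $\{z^j:j\in\Omega_n\}$.

A continuous function $a:\mathbb T^2\to\mathbb C$ with Fourier coefficients $a_j$ generates the matrices $A_{m,n}=(a_{i-j})_{i\in\Omega_m,\,j\in\Omega_n}$. Since $a_{i-j}$ is the coefficient of $z^i$ in $az^j$, we have

$$A_{m,n}v=P_m(av),\qquad A_{m,n}^*u=P_n(\bar a u). \tag{2}$$

The $N$ columns of the two-level Fourier matrix are the unit vectors

$$q_w(z)=\frac1{\sqrt N}\sum_{j\in\Omega_n}w^{-j}z^j,\qquad w\in W_n:=\{w\in\mathbb T^2:w_1^{n_1}=w_2^{n_2}=1\}. \tag{3}$$

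A matrix $D_n$ is a two-level circulant precisely when each of them is an eigenvector: $D_nq_w=d_wq_w$. Besides this, we only require $\sup_n\|D_n\|<\infty$. The preconditioners of [2] meet this requirement, because their eigenvalues are values of a fixed bounded filter function.

The *discrepancy* of a square matrix $B$ at a unit vector $q$ is the distance of $Bq$ from the line spanned by $q$:

$$r(B,q)=\|Bq-(q^*Bq)\,q\|=\min_{\mu\in\mathbb C}\|Bq-\mu q\|. \tag{4}$$

**Definition 2.1** [2, Definition 4.2] The eigenvectors of the $N\times N$ matrices $B_n$ are *distributed like the Fourier vectors* if, for every $\epsilon>0$,

$$\#\{w\in W_n: r(B_n,q_w)>\epsilon\}=o(N)\qquad(n\to\infty).$$

## 3 Eigenvector analysis: the square and overdetermined cases

The polynomial $q_w$ is concentrated near $z=w$, so multiplying it by $a$ is almost the same as multiplying it by the number $a(w)$.

**Lemma 3.1** *If $a$ is continuous, then*

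$$\eta_n:=\max_{w\in W_n}\|(a-a(w))\,q_w\|\longrightarrow0\qquad(n\to\infty).$$

**Proof.** By the geometric sum

$$(z_1-w_1)\sum_{j_1=0}^{n_1-1}(z_1/w_1)^{j_1}=w_1\big((z_1/w_1)^{n_1}-1\big),$$

the polynomial $(z_1-w_1)q_w$ has $2n_2$ nonzero coefficients, each of modulus $N^{-1/2}$. Its squared norm is therefore $2/n_1$. Adding the corresponding term for $z_2$ gives

$$\big\|\,|z-w|\,q_w\big\|^2=2/n_1+2/n_2 .$$

Given $\epsilon>0$, choose $h>0$ such that $|a(z)-a(w)|\le\epsilon$ whenever $|z-w|\le h$. With $L=2\|a\|_\infty/h$, we have $|a(z)-a(w)|\le\epsilon+L|z-w|$ for all $z,w\in\mathbb T^2$. Multiplying by $|q_w(z)|$ and taking norms yields

$$\eta_n\le\epsilon+L\sqrt{2/n_1+2/n_2}. \tag{5}$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

Since $a-a(w)$ and its conjugate have the same modulus, this one estimate serves for both $A_{m,n}$ and $A_{m,n}^*$.

**Theorem 3.1** *Let $a$ be continuous, let $m\ge n$, and let $D_n$ be two-level circulants with $\sup_n\|D_n\|<\infty$. Then the matrices (1) satisfy*

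$$\max_{w\in W_n}r(M_n,q_w)\le2\,\|D_n\|\,\|a\|_\infty\,\eta_n\longrightarrow0\qquad(n\to\infty). \tag{6}$$

*In particular, the eigenvectors of $M_n$ are distributed like the Fourier vectors.*

**Proof.** Fix $w\in W_n$ and write $A=A_{m,n}$, $q=q_w$, $\lambda=a(w)$. From (2) and $P_mq=P_nq=q$ we obtain

$$A^*Aq-|\lambda|^2q=P_n\Big[\bar a\,P_m\big((a-\lambda)q\big)+\lambda\,(\bar a-\bar\lambda)\,q\Big], \tag{7}$$

because the terms $\mp\lambda\bar aq$ on the right cancel. Orthogonal projections do not increase norms, so each of the two summands contributes at most $\|a\|_\infty\eta_n$. Taking $\mu=d_w|\lambda|^2$ in (4),

$$r(M_n,q)\le\big\|M_nq-d_w|\lambda|^2q\big\|=\big\|D_n\big(A^*Aq-|\lambda|^2q\big)\big\|\le2\,\|D_n\|\,\|a\|_\infty\,\eta_n .$$

By Lemma 3.1 this bound tends to zero. Hence, for each $\epsilon>0$, the set counted in Definition 2.1 is eventually empty. ∎

## 4 Choice of sizes

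The statement in [2] does not specify a relation between $m$ and $n$. Theorem 3.1 covers the square matrices of the deblurring model in [2, §2], as well as those with extra rows. Some relation is needed, and the same computation tells us exactly which.

For arbitrary $m$, let $\rho_n=\#(\Omega_n\setminus\Omega_m)/N$. Thus $\rho_n=0$ when $m\ge n$.

**Theorem 4.1** *For any choice of sizes $m=m(n)$, the following are equivalent:*

1. *$\min(\rho_n,1-\rho_n)\to0$ as $n\to\infty$.*
2. *For every continuous $a$ and every uniformly bounded sequence of two-level circulants $D_n$, the eigenvectors of $M_n$ are distributed like the Fourier vectors.*

*When these conditions hold, $\max_{w\in W_n} r(M_n,q_w)\to0$ for all such $a$ and $D_n$.*

**Proof.** Keep the notation of the previous proof. All the coefficients of $q$ have modulus $N^{-1/2}$, so $\|q-P_mq\|^2=\rho_n$ and $\|P_mq\|^2=1-\rho_n$.

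For general $m$, the bracket in (7) acquires the extra term $\lambda\bar a(P_mq-q)$, whose norm is at most $\|a\|_\infty^2\sqrt{\rho_n}$. Moreover, $Aq=P_m((a-\lambda)q)+\lambda P_mq$ gives

$$\|A^*Aq\|\le\|a\|_\infty\eta_n+\|a\|_\infty^2\sqrt{1-\rho_n}.$$

Taking the better of $\mu=d_w|\lambda|^2$ and $\mu=0$ in (4), we find

$$r(M_n,q)\le\|D_n\|\Big(2\|a\|_\infty\eta_n+\|a\|_\infty^2\sqrt{\min(\rho_n,1-\rho_n)}\Big).$$

So condition 1 implies the uniform convergence, and with it condition 2.

For the converse, let $B$ be a diagonal matrix of zeros and ones in which a proportion $t$ of the diagonal entries vanish. Then

$$r(B,q_w)^2=\|Bq_w\|^2-|q_w^*Bq_w|^2=t(1-t)\qquad\text{for every }w\in W_n. \tag{8}$$

For $a=1$ and $D_n=I$, the matrix $M_n$ has this form with $t=\rho_n$. Condition 2 therefore forces $\rho_n(1-\rho_n)\to0$, which is equivalent to condition 1. ∎

We now return to $m\ge n$ and consider the rate of convergence. If $a$ is Lipschitz with constant $L$, then (5) holds with $\epsilon=0$, and (6) gives

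$$\max_{w\in W_n}r(M_n,q_w)\le2L\,\|D_n\|\,\|a\|_\infty\sqrt{2/n_1+2/n_2}. \tag{9}$$

To see that this order is attained, take $a(z)=z_1$, $m=n$ and $D_n=I$. Then $M_n=A_{n,n}^*A_{n,n}$ sets to zero the coefficients with $j_1=n_1-1$ and keeps the others. By (8), every discrepancy equals $\sqrt{n_1-1}/n_1$. Together with the symmetric example $a(z)=z_2$, this shows that the order in (9) cannot be improved. It also shows that both dimensions must grow: for $n_1=2$ all the discrepancies equal $1/2$, however large $N$ is.

**Remark 4.1** The same example affects the splitting used in [2, Lemma 4.2], as worded in the preprint of March 2005. That lemma writes $A_{m,n}^*A_{m,n}$ as the Toeplitz matrix generated by $|a|^2$, plus a term of norm less than $\epsilon$, plus a correction confined to corners of fixed size. Such a correction has bounded rank. For $a=z_1$, however, $I-A_{n,n}^*A_{n,n}$ is an orthogonal projection of rank $n_2$, so its distance from every matrix of smaller rank is at least 1. The correction must therefore be allowed to run along the edges of the image. Our proofs use no such splitting.

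## 5 Conclusions

For a continuous generating function and uniformly bounded circulant preconditioners, the equal distribution theorem of [2] follows from the concentration estimate (5) and the identity (7). When $m\ge n$, every Fourier vector $q_w$ is an approximate eigenvector of $M_n$, with approximate eigenvalue $d_w|a(w)|^2$. As in [2], this is a statement about residuals, and it does not assert that individual eigenvectors converge to Fourier vectors. Theorem 4.1 extends the distribution result to all the sizes for which it holds in this generality.

The proof of Theorem 3.1 uses the rows of $A_{m,n}$ only through the equality $P_mq=q$, so $\Omega_m$ may be replaced by any finite subset of $\mathbb Z^2$ containing $\Omega_n$. It also applies to any fixed number of levels, with $\sum_l2/n_l$ in place of $2/n_1+2/n_2$.

## References

[1] A. Böttcher, S. Grudsky, J. Unterberger, *Asymptotic pseudomodes of Toeplitz matrices*, Oper. Matrices 2 (2008), 525–541.

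[2] P. Brianzi, F. Di Benedetto, C. Estatico, *Improvement of space-invariant image deblurring by preconditioned Landweber iterations*, preprint, March 16, 2005; published in SIAM J. Sci. Comput. 30 (2008). Numbering and comments refer to the preprint.

[3] R. M. Gray, *Toeplitz and circulant matrices: a review*, Found. Trends Commun. Inf. Theory 2 (2006), 155–239.

[4] M. Hanke, J. Nagy, R. Plemmons, *Preconditioned iterative regularization for ill-posed problems*, in Numerical Linear Algebra (L. Reichel, A. Ruttan, R. S. Varga, eds.), de Gruyter, Berlin, 1993, 141–163.

[5] P. P. Korovkin, *Linear Operators and Approximation Theory*, Hindustan Publishing, Delhi, 1960.

[6] L. Reichel, L. N. Trefethen, *Eigenvalues and pseudo-eigenvalues of Toeplitz matrices*, Linear Algebra Appl. 162–164 (1992), 153–185.

[7] S. Serra, *A Korovkin-type theory for finite Toeplitz operators via matrix algebras*, Numer. Math. 82 (1999), 117–142.

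[8] E. E. Tyrtyshnikov, *A unifying approach to some old and new theorems on distribution and clustering*, Linear Algebra Appl. 232 (1996), 1–43.

[9] N. L. Zamarashkin, E. E. Tyrtyshnikov, *On the distribution of eigenvectors of Töplitz matrices with weakened requirements on the generating function*, Russian Math. Surveys 52:6 (1997), 1333–1334.
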